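# The Small Step Size Limit of Adaptive FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive FISTA (aFISTA) replaces the extrapolation schedule of FISTA by an exact line search. We ask what becomes of this method when its step size $\tau$ tends to zero. FISTA then follows a damped oscillator and needs order $\tau^{-1/2}$ iterations to reach a given objective level. For aFISTA we find the orders $1$, $\tau^{-1/3}$ and $\tau^{-1}$ instead. On smooth strongly convex problems without constraints, it tends to a conjugate gradient type method, and its iteration count is bounded uniformly in $\tau$. On a curved constraint, such as a sphere, we determine its limit path for an arbitrary smooth non-convex objective. In the basin of a non-degenerate minimizer, it performs one exact geodesic line search in order $\tau^{-1/3}$ iterations. Unless this search hits the minimizer, it then circulates on a level set, and further progress costs order $\tau^{-1}$ iterations. Dropping the extrapolation in every other iteration restores the order $\tau^{-1/3}$, which is optimal among secant extrapolations.

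## 1 Introduction

Much of our understanding of accelerated methods comes from letting the step size $\tau$ tend to zero. With $t=k\sqrt\tau$, Nesterov's method becomes
$$\ddot Y+\tfrac3t\dot Y+\nabla f(Y)=0,$$
and the extrapolation schedule becomes a friction coefficient [17]. Accordingly, FISTA [3] reaches a fixed objective level in order $\tau^{-1/2}$ iterations, where the proximal gradient method needs order $\tau^{-1}$.

Ochs and Pock [15] proposed to optimize the extrapolation parameter instead of prescribing it. To minimize $f+g$, their method aFISTA solves
$$\min_{x,\beta}\ g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\tau}\|x-y\|^2,\qquad y=x_k+\beta(x_k-x_{k-1}),$$
in each iteration. Which friction does this line search select, and on which time scale does the method move? The question also has a practical side, because step sizes often come from pessimistic Lipschitz bounds.

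The answer depends on the curvature of the constraint. In the table, $\bar f$ is the value reached by one exact geodesic line search from the initial point.

| Method and setting | Limit as $\tau\to0$ | Iterations to reach level $c$ |
|---|---|---|
| aFISTA, no constraint | conjugate gradient type method | $O(1)$ |
| aFISTA, curved constraint, $c>\bar f$ | geodesic of the constraint | $\Theta(\tau^{-1/3})$ |
| aFISTA, curved constraint, $c<\bar f$ | geodesic of a level set | $\Theta(\tau^{-1})$ |
| alternating aFISTA, curved constraint | | $\Theta(\tau^{-1/3})$ |

The exponent $1/3$ has a simple origin. A secant leaves a curved constraint quadratically. A step of length $l$ therefore gains order $l$ in the objective and pays order $l^4/\tau$ in the proximal term.

Section 2 reviews related work, and Section 3 fixes the assumptions. Section 4 states the results, and Section 5 applies them to two standard problems. All proofs are in the appendix.

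## 2 Related work

**Adaptive FISTA.** For quadratic $f$, aFISTA is a proximal SR1 method of the kind introduced in [4], as shown in [15]. That paper also proves stationarity of limit points and notes an $O(1/k)$ rate for convex problems. These guarantees are those of the proximal gradient method. We are not aware of an earlier analysis of the limit $\tau\to0$.

**Continuous-time limits.** Prescribed extrapolation leads to a damped oscillator [17] or, for a fixed momentum parameter, to a rescaled gradient flow [11]. A Riemannian oscillator is studied in [1]. In [2, 10], the friction depends on the state through a designed feedback law. Here the friction results from a line search and has to be identified.

**Anderson acceleration.** This method also optimizes extrapolation coefficients, although with respect to a residual. Its convergence factors are studied in [7, 13], where [13] gives counterexamples to square-root acceleration. The closest work in spirit is [5], which models it by differential equations with a variable mass.

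**Envelopes and geodesics.** The update of aFISTA minimizes the forward–backward envelope [16] along a line. Geodesic line searches go back to Luenberger [14], and projection methods with momentum under non-convex constraints are studied in [12]. In molecular dynamics, a Verlet scheme with an adaptive coefficient has been designed to trace geodesics of a level set [8].

### 2.1 Contribution

**Independence of the step size.** Without constraints, we identify the limit method and prove that it converges (Theorem 5).

**The limit on a curved constraint.** Starting from the standard initialization, we prove convergence to a unique limit path, without convexity (Theorem 7). We determine the speed along this path and the friction (Theorem 8). The slowdown to $\tau^{-1}$ occurs on every instance that meets an explicit condition, including convex ones (Proposition 11).

**A faster variant.** An alternating rule improves the stationarity bound $O(\tau^{-1}\varepsilon^{-2})$ of the projected gradient method to $O(\varepsilon^{-2}+\tau^{-1/3}\varepsilon^{-4/3})$ (Theorem 10).

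## 3 The Optimization Problem

We consider
$$\min_{x\in\mathbb R^N}\ f^g(x):=f(x)+g(x),\tag{P}$$
where $\nabla f$ is $L$-Lipschitz continuous on $\mathbb R^N$, in two settings.

**Assumption 1 (flat case).** $g\equiv0$, and $f\in C^4$ is strongly convex with minimizer $x^*$.

**Assumption 2 (curved case).** $f\in C^3$, and $g$ is the indicator function of a compact smooth submanifold $\mathcal M\subset\mathbb R^N$ without boundary. There is $c_0>0$ such that
$$\operatorname{dist}\big(z,\operatorname{aff}\{x,x'\}\big)\ge c_0\|z-x\|\,\|z-x'\|\qquad\text{for all }z,x,x'\in\mathcal M,\ x\ne x'.\tag{1}$$
The initial point $x_0\in\mathcal M$ is not a critical point of $f|_{\mathcal M}$.

**Remark 3.** Condition (1) says that any three points of $\mathcal M$ lie on a circle of radius at most $1/(2c_0)$. It holds for every submanifold of a sphere, for example a Stiefel manifold. Up to the value of $c_0$, it is preserved by invertible linear maps.

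In the curved case, $P_x$ is the orthogonal projection onto $T_x\mathcal M$, and $\mathrm{II}$ is the second fundamental form. We write $G(x):=P_x\nabla f(x)$ and $\Gamma(x):=\|G(x)\|^2$. For a unit vector $u\in T_x\mathcal M$, set
$$\sigma(x,u):=-\langle G(x),u\rangle,\quad p(x,u):=\operatorname{Hess}f(x)[u,u],\quad n(x,u):=\mathrm{II}_x(u,u),\quad \kappa:=\|n\|,$$
where $\operatorname{Hess}$ is the Riemannian Hessian. Thus $\sigma$ is the rate of descent in direction $u$. Letting three points of a geodesic merge in (1) gives $\kappa\ge2c_0$.

The next assumption is needed only for counting iterations.

**Assumption 4 (basin).** Let $\Omega$ be the connected component of $\{x\in\mathcal M: f(x)\le f(x_0)\}$ that contains $x_0$. It contains exactly one critical point $x^*$. Moreover, $p(x,u)>0$ whenever $x\in\Omega$ and $\sigma(x,u)=0$.

This holds for all $x_0$ near a non-degenerate local minimizer. The only critical point of $\Omega$ is its minimizer, so $\Omega$ has no critical point at the level $f(x_0)$. Hence $\Omega$ has positive distance from the rest of the sublevel set.

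## 4 The Limit of aFISTA

### 4.1 The Algorithm

Let $0<\tau\le1/(2L)$ and
$$E(z,y):=g(z)+f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2\tau}\|z-y\|^2.$$

> **Algorithm 1 (aFISTA [15] with constant step size).**
> - *Initialization:* $x_{-1}=x_0$.
> - *Update for $k\ge0$:* Set $\Lambda_k=x_k+\mathbb R(x_k-x_{k-1})$ and choose
> $$(x_{k+1},y_k)\in\operatorname{argmin}\{E(z,y):z\in\mathbb R^N,\ y\in\Lambda_k\}.$$

By the Descent Lemma,
$$f^g(z)+\frac1{4\tau}\|z-y\|^2\le E(z,y)\le f^g(z)+\frac3{4\tau}\|z-y\|^2.\tag{2}$$
Hence minimizers exist, and
$$f^g(x_{k+1})+\frac1{4\tau}\|x_{k+1}-y_k\|^2\le f^g(x_k).\tag{3}$$
All results hold for any choice of minimizers. We define $k_\tau(c):=\min\{k:f^g(x_k)\le c\}$.

### 4.2 The Flat Case

Set $\xi_0=x_0$ and $d_0=-\nabla f(x_0)$. For $j\ge1$, let $\xi_j$ minimize $f$ on $\xi_{j-1}+\mathbb Rd_{j-1}$, and set
$$d_j=-\nabla_j+\frac{\|\nabla_j\|^2+\langle\nabla_j,H_jw_j\rangle}{\langle w_j,H_jw_j\rangle}\,w_j.\tag{4}$$
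Here $w_j=\xi_j-\xi_{j-1}$, $\nabla_j=\nabla f(\xi_j)$ and $H_j=\nabla^2f(\xi_j)$. If the sequence reaches $x^*$, it stays there.

**Theorem 5.** *Let Assumption 1 hold. For every $j$, both $x_{2j}$ and $x_{2j+1}$ tend to $\xi_j$ as $\tau\to0$. Moreover, $\xi_j\to x^*$ as $j\to\infty$, and*
$$\sup_{0<\tau\le1/(2L)}k_\tau(c)<\infty\qquad\text{for every }c>f(x^*).$$

The proof is in Section B.1.

**Remark 6.** Without the term $\|\nabla_j\|^2$, formula (4) is Daniel's conjugate gradient method [6]. For quadratic $f$, it is the conjugate gradient recursion with the sum of the Fletcher–Reeves and Polak–Ribière coefficients.

### 4.3 The Limit Path in the Curved Case

We look for a unit speed curve $X$ in $\{x\in\mathcal M:G(x)\ne0\}$, with $X'$ locally Lipschitz, and a locally bounded function $\nu$, such that almost everywhere
$$X''=n(X,X')-\nu\,G(X),\qquad \nu\ge0,\quad\sigma(X,X')\ge0,\quad\nu\,\sigma(X,X')=0.\tag{5}$$
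The initial conditions are $X(0)=x_0$ and $X'(0)=-G(x_0)/\|G(x_0)\|$. Such a curve follows a geodesic of $\mathcal M$ while $f$ decreases, and it turns only as much as is needed to keep $f$ from increasing.

**Theorem 7.** *Let Assumption 2 hold. Problem (5) has a unique maximal solution $X:[0,S^*)\to\mathcal M$. Either $S^*=\infty$, or $X$ tends to a critical point at $S^*$. Let $X_\tau$ be the polygon through the iterates, parametrized by arc length. As $\tau\to0$, we have $X_\tau\to X$ and $X_\tau'\to X'$ uniformly on $[0,S]$ for every $S<S^*$.*

The proof is in Section B.4.

### 4.4 The Time Scales

Let Assumption 4 hold, and follow the unit speed geodesic from $x_0$ in direction $-G(x_0)$. Let $\bar s$ be the first zero of the derivative of $f$ along it, which exists by Section B.5. Let $\bar x$ be the corresponding point and $\bar f:=f(\bar x)$. Where $p>0$, define
$$v:=\sqrt{\Gamma/p},\qquad q:=\tfrac32\big(\Gamma+\kappa^2v^4\big).$$
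Let $q_-(h)$ and $q_+(h)$ be the minimum and maximum of $q$ over all $(x,u)$ with $x\in\Omega$, $f(x)=h$ and $\sigma(x,u)=0$.

**Theorem 8.** *Let Assumptions 2 and 4 hold, and let $\tau\to0$.*

*(i) Let $\bar f<c<f(x_0)$, and define $s_c<\bar s$ by $f(X(s_c))=c$. Then*
$$\tau^{1/3}k_\tau(c)\to\int_0^{s_c}\Big(\frac{3\,\kappa(X,X')^2}{2\,\sigma(X,X')}\Big)^{1/3}ds.$$

*Suppose in addition that $\bar x\ne x^*$.*

*(ii) We have $S^*=\infty$, and on $[\bar s,\infty)$ the curve $X$ is a geodesic of the level set $\{x\in\mathcal M:f(x)=\bar f\}$. Let $Y(t):=X(s(t))$, where $\dot s=v(X(s),X'(s))$ and $s(0)=\bar s$. Then $x_{\lfloor t/\sqrt\tau\rfloor}\to Y(t)$ locally uniformly for $t>0$, and*
$$P_Y\ddot Y+\alpha\dot Y+G(Y)=0,\qquad\alpha=-\frac{d}{dt}\log\|\dot Y\|,\qquad f(Y)\equiv\bar f.\tag{6}$$

*(iii) For $f(x^*)<c<\bar f$,*
$$0<\int_c^{\bar f}\frac{dh}{q_+(h)}\le\liminf\tau k_\tau(c)\le\limsup\tau k_\tau(c)\le\int_c^{\bar f}\frac{dh}{q_-(h)}<\infty.$$

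The proof is in Section B.5.

**Remark 9.** Equation (6) answers the question about friction. On the time scale of FISTA, the line search selects exactly the friction that keeps the objective constant. Since $v$ is bounded above and away from zero, $\int_0^t\alpha$ stays bounded. The friction thus has mean zero.

### 4.5 An Alternating Variant

The first phase of Theorem 8 is fast, which suggests restarting it.

> **Algorithm 2 (Alternating aFISTA).** Run Algorithm 1, but set $\Lambda_k=\{x_k\}$ for even $k$.

**Theorem 10.** *Let Assumption 2 hold. There are $\tau_0,C>0$, depending only on $f$ and $\mathcal M$, such that the following holds for $\tau\le\tau_0$.*

*(i) For every $\varepsilon>0$, Algorithm 2 has at most $C(\varepsilon^{-2}+\tau^{-1/3}\varepsilon^{-4/3})$ even indices $k$ with $\|G(x_k)\|>\varepsilon$.*

*(ii) Consider any rule in which $\Lambda_k$ is $\{x_k\}$ or a line through $x_k$ and an earlier iterate. Then $\|x_k-x_0\|\le Ck\tau^{1/3}$.*

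*Under Assumption 4, Algorithm 2 therefore satisfies $k_\tau(c)=\Theta(\tau^{-1/3})$ for all $f(x^*)<c<f(x_0)$.*

The proof is in Section B.6.

We count iterations, each of which contains an exact line search, for a fixed problem. The results measure the price of a conservative step size. They are not bounds on oracle complexity.

## 5 Examples

In both examples, $\mathcal M$ is the unit sphere. Its geodesics are great circles, so $\bar x\in\operatorname{span}\{x_0,\nabla f(x_0)\}$. Hence $\bar x\neq x^*$ whenever $x^*$, $x_0$ and $\nabla f(x_0)$ are linearly independent.

### 5.1 Convex minimization over a ball

**Proposition 11.** *Let $f\in C^3$ be convex, let $x_0\in\mathcal M$ be non-critical, and suppose that $\langle\nabla f(x),x\rangle<0$ on $\Omega$. Then Assumption 4 holds, and $x^*$ minimizes $f$ over the unit ball. Theorem 8 remains valid when $g$ is the indicator function of the ball.*

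The proof is in Section B.7.

The sign condition holds for $x_0$ near any solution with a positive Lagrange multiplier. Under the independence condition, aFISTA thus needs $\Theta(\tau^{-1})$ iterations for every level between $f(x^*)$ and $\bar f$. FISTA needs $O(\tau^{-1/2})$ by [3]. It cannot do better, since its steps satisfy $\|x_{k+1}-x_k\|\le\|x_k-x_{k-1}\|+O(\tau)$.

### 5.2 Computing an eigenvector

Let $f(x)=\frac12\langle x,Ax\rangle$, where $A$ is symmetric with eigenvalues $\lambda_1<\lambda_2\le\dots$. Suppose that $\lambda_1<\langle x_0,Ax_0\rangle<\lambda_2$.

If $x\in\Omega$ and $\sigma(x,u)=0$, the compression of $A$ to $\operatorname{span}\{x,u\}$ is diagonal. Its larger entry is at least $\lambda_2$, so $p=\langle u,Au\rangle-\langle x,Ax\rangle>0$. The two unit eigenvectors for $\lambda_1$ lie in different components of the sublevel set. Hence Assumption 4 holds.

If $x_0$ has non-zero components in at least three eigenspaces, then $\bar x\ne x^*$. In this case aFISTA first performs one step of steepest descent with exact line search for the Rayleigh quotient. It then circulates at that value, as described by (6).

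## 6 Conclusion

Optimizing the extrapolation parameter changes the role of the step size. Without constraints, a small step size costs only a bounded number of iterations. On a curved constraint, aFISTA starts faster than FISTA and ends with the iteration count of the projected gradient method, unless the extrapolation is dropped periodically.

Our analysis does not cover non-smooth terms with flat pieces, such as the $\ell_1$-norm, or several extrapolation directions. We also leave open the sharp dependence on $c$ of the uniform bound in Theorem 5.

## A Preliminaries

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $\tau$ or on the iteration index.

The following facts hold uniformly on the compact manifold $\mathcal M$. Near $z\in\mathcal M$, the manifold consists of the points $z+w+h_z(w)$ with $w\in T_z\mathcal M$. Here $h_z(w)\perp T_z\mathcal M$, $h_z(0)=0$, $Dh_z(0)=0$ and $D^2h_z(0)=\mathrm{II}_z$, and the third derivatives of $h_z$ are bounded. The field $G$ is $C^2$, and $p(x,u)=\langle DG(x)u,u\rangle$.

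For nearby points $x^-\ne x$ of $\mathcal M$, set $a=\|x-x^-\|$, $e=(x-x^-)/a$ and $u=P_xe/\|P_xe\|$. The graph representation gives
$$e=u-\tfrac a2\,n(x,u)+O(a^2).\tag{7}$$
The trapezoidal rule along a geodesic gives
$$f(z)-f(x)=\tfrac12\langle G(x)+G(z),z-x\rangle+O(\|z-x\|^3)\qquad(x,z\in\mathcal M).\tag{8}$$

Suppose that $\Lambda_k$ is the line through $x_k$ and another point $x'\in\mathcal M$. By (1) and (3),
$$c_0^2\|x_{k+1}-x_k\|^2\|x_{k+1}-x'\|^2\le\|x_{k+1}-y_k\|^2\lesssim\tau\|x_{k+1}-x_k\|.$$
Consequently,
$$\min\{\|x_{k+1}-x_k\|,\ \|x_{k+1}-x'\|\}\lesssim\tau^{1/3}.\tag{9}$$

We also use Skorokhod's lemma [9, Lemma 3.6.14]. Let $w$ be continuous with $w(0)\ge0$. Let $K$ be continuous and non-decreasing, with $K(0)=0$ and $w+K\ge0$. If $K$ increases only where $w+K=0$, then $K(s)=\max_{t\le s}(-w(t))_+$.

Finally, set
$$\psi(b,a):=b(a+b)(a+2b).$$
For positive arguments, $\psi$ is strictly increasing in each of them, and $\psi(b,a)-\psi(a,b)$ has the sign of $b-a$.

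**Lemma 12.** *Let $(\lambda_i)_{i\le0}$ be bounded above and below by positive constants. Each of the following conditions, imposed for all $i\le0$, implies $\lambda_i\equiv1$.*

*(a) $\psi(\lambda_i,\lambda_{i-1})=6$.*

*(b) $\lambda_i+\mu\psi(\lambda_i,\lambda_{i-1})=1/\lambda_{i-1}+\mu\psi(\lambda_{i-1},\lambda_{i-2})$, where $\mu>0$ is fixed.*

*Proof.* (a) Let $m$ and $M$ be the infimum and supremum. Monotonicity gives $\psi(M,m)\le6\le\psi(m,M)$. Hence $m=M$, and this value is $1$.

(b) Let $M=\sup_i\max\{\lambda_i,1/\lambda_i\}$, and suppose $M>1$. By compactness, there are $\lambda,\lambda',\lambda''\in[1/M,M]$ with $\lambda\in\{M,1/M\}$ and
$$\lambda+\mu\psi(\lambda,\lambda')=1/\lambda'+\mu\psi(\lambda',\lambda'').$$
If $\lambda=M$, then $\lambda\ge1/\lambda'$ and $\psi(M,\lambda')\ge\psi(\lambda',M)\ge\psi(\lambda',\lambda'')$. Equality must hold throughout. This requires both $\lambda'=1/M$ and $\lambda'=M$, a contradiction. If $\lambda=1/M$, the same argument applies with reversed inequalities. ∎

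## B Proofs

### B.1 Proof of Theorem 5

The point $y_k$ minimizes $\varphi_\tau:=f-\frac\tau2\|\nabla f\|^2$ on $\Lambda_k$, and $x_{k+1}=y_k-\tau\nabla f(y_k)$. By (3), all these points lie in a fixed compact set, and $\varphi_\tau\to f$ in $C^2$ on compact sets. So if $\Lambda_k$ converges to a line as $\tau\to0$, then $y_k$ and $x_{k+1}$ converge to the minimizer of $f$ on that line.

*The limit method.* We show by induction that $x_{2j}\to\xi_j$ and $(x_{2j+1}-x_{2j})/\tau\to d_j$, until $x^*$ is reached. After that, the assertion follows from (3). The case $j=0$ is clear.

Assume the claim for $j-1$, with $\xi_{j-1}\ne x^*$, and put $k=2j$. The line $\Lambda_{k-1}$ converges to $\xi_{j-1}+\mathbb Rd_{j-1}$, so $y_{k-1},x_k\to\xi_j$. Since $\langle d_{j-1},\nabla_{j-1}\rangle=-\|\nabla_{j-1}\|^2<0$, we have $\xi_j\ne\xi_{j-1}$. Therefore $\Lambda_k$ converges to the same line, and $y_k\to\xi_j$.

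Both lines contain $x_{k-1}$, so the function $y\mapsto\langle\nabla\varphi_\tau(y),y-x_{k-1}\rangle$ vanishes at $y_{k-1}$ and at $y_k$. By the mean value theorem,
$$\langle H_jw_j+\nabla_j+o(1),\ y_k-y_{k-1}\rangle=0.$$
Write $y_k=x_k+\beta_k(x_k-x_{k-1})$. Then $y_k-y_{k-1}=\beta_k(x_k-x_{k-1})-\tau\nabla f(y_{k-1})$. As $\langle\nabla_j,w_j\rangle=0$, the ratio $\beta_k/\tau$ tends to the coefficient in (4). Hence $(x_{k+1}-x_k)/\tau\to d_j$.

*Convergence of the limit method.* Suppose that $f(\xi_j)$ decreases to a limit above $f(x^*)$. Then $\|\nabla_j\|$ is bounded away from zero. By strong convexity and the exact line search, the lengths $l_j=\|w_j\|>0$ are square summable.

For large $j$, set $l=l_j$ and $u=w_j/l$, and abbreviate
$$\Gamma=\|\nabla_j\|^2,\quad p_j=\langle u,H_ju\rangle,\quad m=\langle\nabla_j,H_ju\rangle,\quad r=D^3f(\xi_j)[u,u,u].$$
The direction $d_j$ is a positive multiple of $u-\theta\nabla_j$, where $\theta=lp_j/(\Gamma+lm)$. This vector has norm $1+O(l^2)$. The line search parameter $t$ along it is $O(l)$ by strong convexity, and it satisfies
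$$0=-\theta\Gamma+t(p_j-2\theta m)+\tfrac12t^2r+O(l^3).$$
Solving for $t$ and expanding the Hessian gives
$$l_{j+1}=l\Big(1+\frac{lm}\Gamma-\frac{lr}{2p_j}+O(l^2)\Big),\qquad p_{j+1}=p_j\Big(1-\frac{2lm}\Gamma+\frac{lr}{p_j}+O(l^2)\Big).$$
Thus $p_{j+1}l_{j+1}^2=p_jl_j^2\,(1+O(l_j^2))$. By square summability, $p_jl_j^2$ has a positive limit, which contradicts $l_j\to0$. So $\xi_j\to x^*$.

*The uniform bound.* Choose $j$ with $f(\xi_j)<c$. Then $k_\tau(c)\le2j$ for all $\tau$ below some $\tau_0>0$. For $\tau\ge\tau_0$, the inequality $f(x_{k+1})\le f(x_k)-\frac{\tau_0}2\|\nabla f(x_k)\|^2$ and strong convexity give a uniform bound. ∎

### B.2 Expansion along a secant

Let $x^-,x,a,e,u$ be as in (7), and evaluate $G,\Gamma,\sigma,p,n,\kappa$ at $(x,u)$. Define
$$m(b):=-\sigma b+\tfrac12pb^2+\frac{\kappa^2}{8\tau}b^2(a+b)^2,\qquad\text{so that}\qquad m'(b)=-\sigma+pb+\frac{\kappa^2}{4\tau}\psi(b,a).$$

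**Lemma 13.** *Let $y=x+be$, let $z$ minimize $E(\cdot,y)$, and set $r=z-y$. If $\delta:=a+|b|+\sqrt\tau$ is sufficiently small, then*
$$r=-\tau G+\tfrac12b(a+b)\,n+O(\delta^3),\tag{10}$$
$$f(z)=f(x)-\sigma b+\tfrac12pb^2-\tau\Gamma+O(\delta^3),\tag{11}$$
$$E(z,y)=f(x)-\tfrac\tau2\Gamma+m(b)+O(\delta^5/\tau).\tag{12}$$
*If $y$ also minimizes $E(z,\cdot)$ on $x+\mathbb Re$, then*
$$\langle r,e\rangle=O(\tau\delta^2)\qquad\text{and}\qquad m'(b)=O(\delta^4/\tau).\tag{13}$$

*Proof.* The point $z$ is a projection of $y-\tau\nabla f(y)$ onto $\mathcal M$, so $z-x$ and $r$ are $O(\delta)$. With $P=P_z$ and $P^\perp=I-P$, its optimality condition reads
$$Pr=-\tau P\nabla f(y)=-\tau G(z)+O(\tau\|r\|).$$

Set $\chi(t)=h_z(-tPe-Pr)$. We have $x-z=-be-r$ and $x^--z=-(a+b)e-r$. Hence the affine function $t\mapsto-P^\perp(te+r)$ agrees with $\chi$ at $t=b$ and at $t=a+b$.

Moreover, $\chi(0)=O(\tau^2)$, $\chi'(0)=O(\tau)$, and $\chi''=n+O(\delta)$ on $[-\delta,\delta]$. On this interval, $\chi(t)=\frac12t^2n+O(\delta^3)$ and $\chi'(t)=tn+O(\delta^2)$. Reading off the slope and the intercept of the affine function gives
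$$P^\perp e=-\tfrac12(a+2b)\,n+O(\delta^2),\qquad P^\perp r=\tfrac12b(a+b)\,n+O(\delta^3).$$
This proves (10). In particular, $r=O(\delta^2)$.

Since $z-x=bu+O(\delta^2)$, we have
$$\langle G,e\rangle=-\sigma+O(\delta^2),\qquad\langle G(z),e\rangle=-\sigma+pb+O(\delta^2).$$
Inserting $z-x=be+r$ into (8) gives (11). Next, $E(z,y)=f(z)+\frac1{2\tau}\|r\|^2+O(\|r\|^2)$. Together with (10), (11) and $G\perp n$, this gives (12).

Optimality in $y$ means $\langle r,e\rangle=\tau\langle\nabla^2f(y)r,e\rangle=O(\tau\delta^2)$. On the other hand,
$$\langle r,e\rangle=\langle Pr,e\rangle+\langle P^\perp r,P^\perp e\rangle=-\tau m'(b)+O(\delta^4).$$
This proves (13). ∎

### B.3 One iteration

For $k\ge1$, set $l_k=\|x_k-x_{k-1}\|$, $e_k=(x_k-x_{k-1})/l_k$ and $u_k=P_{x_k}e_k/\|P_{x_k}e_k\|$. A subscript $k$ on $G,\Gamma,\sigma,p,n,\kappa,v,q$ denotes evaluation at $(x_k,u_k)$.

**Lemma 14.** *Fix $\gamma>0$, and let $\tau$ be sufficiently small. Let $k\ge1$, and suppose that $\Gamma(x_i)\ge\gamma$ for all $i\le k$. With $l=l_{k+1}$ and constants depending on $\gamma$, we have*
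$$l_k+\sqrt\tau\lesssim l\lesssim\tau^{1/3},\qquad\sigma_k\asymp l^3/\tau,\tag{14}$$
$$\sigma_k=p_kl+\frac{\kappa_k^2}{4\tau}\psi(l,l_k)+O(l^4/\tau),\tag{15}$$
$$x_{k+1}=x_k+lu_k+O(l^2),\qquad u_{k+1}=u_k+ln_k-\frac\tau lG_k+O(l^2),\tag{16}$$
$$\sigma_{k+1}=\sigma_k-p_kl+\frac{\tau\Gamma_k}l+O(l^2),\tag{17}$$
$$f(x_k)-f(x_{k+1})=\sigma_kl-\tfrac12p_kl^2+\tau\Gamma_k+O(l^3).\tag{18}$$

*Proof.* Set $c_1=\min\{c_0^2,\gamma\}/8$. We propagate the invariant
$$l_k>0,\qquad\sigma_k\ge c_1(l_k+\sqrt\tau)^3/\tau,\qquad\sigma_k+p_kl_k\ge0.\tag{$I_k$}$$
It holds for $k=1$, because $x_1=x_0-\tau G(x_0)+O(\tau^2)$ gives $l_1\asymp\tau$ and $\sigma_1=\|G(x_0)\|+O(\tau)$.

Assume $(I_k)$, drop the subscript $k$, and write $a=l_k$ and $y_k=x_k+be$. Since $\sigma$ is bounded, $a\lesssim\tau^{1/3}$. By (9) and (3), also $|b|\lesssim\tau^{1/3}$. So Lemma 13 applies with $\delta\lesssim\tau^{1/3}$.

*Step 1: $\sigma\gtrsim\delta^3/\tau$.* Let $B$ be a large constant. If $|b|\le B(a+\sqrt\tau)$, the claim follows from $(I_k)$. Otherwise $|\psi(b,a)|\ge|b|^3$ and $|pb|\le|p||b|^3/(B^2\tau)$. The cubic term then dominates in (13), and $\sigma=|\sigma|\gtrsim|b|^3/\tau\gtrsim\delta^3/\tau$.

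*Step 2: $b\asymp\delta$.* By minimality, (12) and Step 1,
$$m(b)\le m(t)+O(\delta^2\sigma)\qquad\text{for }|t|\le\delta.\tag{19}$$
Choose $t=\theta\delta$ with a small constant $\theta>0$. By Step 1,
$$m(t)\le-\theta\sigma\delta+O(\theta^2\delta^4/\tau)\le-\tfrac12\theta\sigma\delta.$$
Hence $m(b)\le-\frac14\theta\sigma\delta$. On the other hand, Step 1 gives $\sigma\gtrsim\delta$, so $m(b)\ge-\sigma|b|-\frac12|p|b^2\ge-O(\sigma|b|)$. Thus $|b|\gtrsim\delta$.

Suppose $b<0$. Then $0>m(b)\ge\sigma|b|+\frac12pb^2$. So $p<0$ and $\frac12|p||b|>\sigma\ge|p|a$, which gives $|b|>2a$. The point $b'=-a-b\in(0,\delta)$ has the same quartic term as $b$. Therefore
$$m(b)-m(b')=(b'-b)\big(\sigma+\tfrac12pa\big)\ge\tfrac12|b|\sigma\gtrsim\delta\sigma,$$
which contradicts (19). Hence $b>0$.

*Step 3: the expansions.* By (10) and (13), $l=\|be+r\|=b(1+O(\delta^2))$. Now (13) gives (15), and (11) gives (18). Steps 1 and 2, together with (15), give (14).

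By (10),
$$e_{k+1}=e-\frac\tau lG+\frac{a+l}2\,n+O(l^2).$$
In particular, $u_{k+1}-u=O(l)$, so $n_{k+1}=n+O(l)$. Applying (7) at $x_k$ and at $x_{k+1}$ proves (16). Inserting (16) into $\sigma_{k+1}=-\langle G(x_{k+1}),u_{k+1}\rangle$ proves (17).

*Step 4: the invariant.* Combine (15) and (17), and use $\psi(l,a)\ge2l^3$ and $\kappa\ge2c_0$. For small $\tau$,
$$\sigma_{k+1}=\frac{\kappa^2}{4\tau}\psi(l,a)+\frac{\tau\Gamma}l+O(l^4/\tau)\ \ge\ \frac{c_0^2l^3}\tau+\frac{\tau\gamma}l\ \ge\ c_1\frac{(l+\sqrt\tau)^3}\tau.\tag{20}$$
Finally, $\sigma_{k+1}+p_{k+1}l=\sigma+\tau\Gamma/l+O(l^2)>0$, since $\sigma\gtrsim l$. This proves $(I_{k+1})$. ∎

### B.4 Proof of Theorem 7

*Uniqueness.* Along a solution of (5), we have $\sigma'=-p+\nu\Gamma$. By Skorokhod's lemma,
$$K(s):=\int_0^s\nu\Gamma=\max_{t\le s}\Big(\int_0^tp-\sigma(0)\Big)_+.$$
With $W=G/\Gamma$, integration by parts gives
$$X'(s)=X'(0)+\int_0^sn(X,X')-K(s)\,W(X(s))+\int_0^sK\,DW(X)X'.$$
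Take two solutions on a compact interval, and set $D=\|X-\tilde X\|+\|X'-\tilde X'\|$. The first formula gives $|K-\tilde K|(s)\lesssim\int_0^sD$. The same bound holds for $\|X-\tilde X\|(s)$. The second formula then gives $D(s)\lesssim\int_0^sD$, and Gronwall's lemma yields $D=0$.

*Existence and convergence.* Fix $0<\gamma<\Gamma(x_0)$, and stop the iteration at the first index with $\Gamma(x_k)<\gamma$. Set $s_k=l_1+\dots+l_k$ and $\nu_k=\tau/l_{k+1}^2$. By (14),
$$0<\nu_k\lesssim1,\qquad\sigma_k>0,\qquad\nu_k\sigma_k\lesssim\tau^{1/3}.$$
Interpolate $x_k$ and $u_k$ linearly at the nodes $s_k$, with $u_0:=u_1$. Interpolate $\nu_k$ by a step function, with $\nu_0:=0$. By (16), the first two interpolants are uniformly Lipschitz.

Along a subsequence of any sequence $\tau\to0$, the stopping length converges to some $S_\gamma\in(0,\infty]$. Along a further subsequence, the first two interpolants converge locally uniformly and the third converges weak-*. The errors in (16) add up to $O(\tau^{1/3})$ per unit length. Hence the limit solves (5) on $[0,S_\gamma)$. If $S_\gamma<\infty$, then $\Gamma=\gamma$ at its endpoint.

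By uniqueness, all these limits are restrictions of one solution $X$ on $[0,S^*)$, where $S^*$ is the supremum of all $S_\gamma$. If $S^*<\infty$, letting $\gamma\to0$ shows that $X$ ends at a critical point. So $X$ is maximal.

Given $S<S^*$, choose $\gamma<\min_{[0,S]}\Gamma(X)$. Then every subsequential limit has $S_\gamma>S$ and equals $X$ on $[0,S]$. Convergence of the derivatives follows from $X_\tau'=u_k+O(l_{k+1})$ on $(s_k,s_{k+1})$. ∎

### B.5 Proof of Theorem 8

By compactness, there is $\eta>0$ such that
$$p(x,u)\ge\eta\qquad\text{whenever }x\in\Omega\text{ and }|\sigma(x,u)|\le\eta.\tag{21}$$
Along the initial geodesic, $\sigma'=-p$. As $f$ is bounded, $\sigma$ cannot stay above $\eta$, and by (21) it then reaches zero. So $\bar s<\infty$, and $X$ equals this geodesic on $[0,\bar s)$.

Fix $c>f(x^*)$, and consider only indices $k<k_\tau(c)$. On $\Omega\cap\{f\ge c\}$, the function $\Gamma$ is bounded away from zero. By (3) and (14), the iterates cannot leave $\Omega$. Thus Lemma 14 applies at all these indices.

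*Step 1: the first phase.* Fix $S<\bar s$. While $s_k\le S$, Theorem 7 bounds $\sigma_k$ away from zero, so $l_{k+1}\asymp\tau^{1/3}$. By (15),
$$\psi(l_{k+1},l_k)=\frac{4\tau\sigma_k}{\kappa_k^2}\,(1+o(1)).$$
We claim that
$$l_{k+1}=\Big(\frac{2\tau\sigma_k}{3\kappa_k^2}\Big)^{1/3}(1+o(1))\qquad\text{uniformly for }k\ge\log(1/\tau),\ s_k\le S.\tag{22}$$
Otherwise, choose $\tau\to0$ and indices $k$ that violate (22) by a fixed amount. For each fixed $i\le0$, we have $(x_{k+i},u_{k+i})-(x_k,u_k)\to0$. By a diagonal argument, the ratios $l_{k+1+i}\big/(2\tau\sigma_k/(3\kappa_k^2))^{1/3}$ converge along a subsequence to a solution of Lemma 12(a). Their limit for $i=0$ is therefore $1$, a contradiction.

For $c>\bar f$, Theorem 7 gives $s_{k_\tau(c)}\to s_c$. By (22), $\tau^{1/3}k_\tau(c)$ is, up to $o(1)$, a Riemann sum for the integral in (i). This proves (i).

*Step 2: the limit path after $\bar s$.* From now on, let $\bar x\ne x^*$ and $c<\bar f$. Along $X$, we have $\sigma'=-p<0$ wherever $0<\sigma\le\eta$. So $\sigma$ remains zero after $\bar s$. Hence $X$ stays on the compact regular level set $\Omega\cap\{f=\bar f\}$, and $S^*=\infty$.

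It follows that $\nu=p/\Gamma=v^{-2}$ after $\bar s$. By (5), $X''$ is normal to the level set, so $X$ is a geodesic of it. Differentiating $\dot Y=vX'$ gives $P_Y\ddot Y=(\dot v/v)\dot Y-G(Y)$, which is (6). Note also that, by Theorem 7, $s_{k_\tau(c)}\to\infty$.

*Step 3: the transition.* By (14), (17) and (21), there are constants $B\le B'$ such that
$$B\sqrt\tau<\sigma_k\le\eta\ \Longrightarrow\ \sigma_{k+1}\le\sigma_k-\tfrac\eta2l_{k+1},\qquad\quad\sigma_k\le B\sqrt\tau\ \Longrightarrow\ \sigma_{k+1}\le B'\sqrt\tau.\tag{23}$$
Let $\bar k$ be the first index with $\sigma_k\le B\sqrt\tau$. Choose $S<\bar s$ with $\sigma(X(S),X'(S))<\eta$, and let $k_0$ be the first index with $s_k\ge S$. By Step 1, $k_0\lesssim\tau^{-1/3}$.

For $k_0\le k<\bar k$, the first implication in (23) applies, with $l_{k+1}\asymp(\tau\sigma_k)^{1/3}$. So $\sigma_k^{2/3}$ decreases by at least a constant times $\tau^{1/3}$ in each iteration. Moreover, the total length of these steps is at most $2\sigma_{k_0}/\eta$. Letting first $\tau\to0$ and then $S\uparrow\bar s$, we obtain
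$$\bar k\lesssim\tau^{-1/3},\qquad s_{\bar k}\to\bar s.$$
By (23) and (14), all indices $\bar k\le k<k_\tau(c)$ satisfy $\sigma_k\le B'\sqrt\tau$ and $l_{k+1}\asymp\sqrt\tau$.

*Step 4: the speed in the second phase.* For $k\ge\bar k+2$, compare (15) at index $k$ with the identity in (20) at index $k-1$:
$$p_kl_{k+1}+\frac{\kappa_k^2}{4\tau}\psi(l_{k+1},l_k)=\frac{\tau\Gamma_k}{l_k}+\frac{\kappa_k^2}{4\tau}\psi(l_k,l_{k-1})+O(\tau).$$
Substitute $l_{k+1+i}=\sqrt\tau\,v_k\lambda_i$ and divide by $\sqrt\tau\,p_kv_k$. Up to $o(1)$, this is the recursion of Lemma 12(b) with $\mu=\kappa_k^2v_k^2/(4p_k)\asymp1$. The diagonal argument of Step 1 gives
$$l_{k+1}=\sqrt\tau\,v_k\,(1+o(1))\qquad\text{uniformly for }\bar k+\log(1/\tau)\le k<k_\tau(c).\tag{24}$$
By Theorem 7 and (24), on bounded time intervals $(s_k)$ is a consistent Euler scheme with step $\sqrt\tau$ for $\dot s=v(X(s),X'(s))$. By Step 3, it starts at $\bar s+o(1)$ at a time $o(1)$. This proves (ii).

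*Step 5: the slow descent.* Insert (15) and (24) into (18). In the range of (24),
$$f(x_k)-f(x_{k+1})=\tfrac12p_kl_{k+1}^2+\frac{3\kappa_k^2}{2\tau}l_{k+1}^4+\tau\Gamma_k+o(\tau)=\tau\big(q_k+o(1)\big).$$
The functions $q_\pm$ are positive and continuous near $[c,\bar f]$, because the corresponding level sets are regular. Since $\sigma_k\to0$ uniformly,
$$q_-(f(x_k))-o(1)\le q_k\le q_+(f(x_k))+o(1).$$
The range of (24) starts after $o(1/\tau)$ iterations, at the value $\bar f+o(1)$. Dividing the decrements by $q_\pm(f(x_k))$ and summing proves (iii). ∎

### B.6 Proof of Theorem 10

(i) Let $k$ be even and $\rho=\|G(x_k)\|>0$. The projection onto $\mathcal M$ maps $x_k-\tau(\nabla f(x_k)-G(x_k))$ to $x_k$. Within distance $O(\tau)$ of $x_k$, its derivative is $P_{x_k}+O(\tau)$. Therefore
$$x_{k+1}=x_k-\tau G(x_k)+O(\tau^2\rho).$$
For small $\tau$, this gives $a:=l_{k+1}\le2\tau\rho$ and $\sigma_{k+1}\ge\rho/2$.

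Put $x=x_{k+1}$ and $u=u_{k+1}$. The curve $z(t)=x+tu+h_x(tu)$ lies in $\mathcal M$. It passes through $x$ at $t=0$ and through $x_k$ at some $t\in[-a,0)$. By the error bound for linear interpolation, $\operatorname{dist}(z(t),\Lambda_{k+1})\lesssim t(t+a)$ for small $t>0$.

Use $z(t)$ and its projection onto $\Lambda_{k+1}$ as a trial pair. By (2), (3) and $a^2\lesssim\tau$,
$$f(x_{k+2})\le f(x_k)-\tfrac12\rho t+O\big(t^2+t^4/\tau\big).$$
Choose $t=\theta\min\{\rho,(\tau\rho)^{1/3}\}$ with a small constant $\theta>0$. Then
$$f(x_k)-f(x_{k+2})\ge\tfrac\theta4\min\{\rho^2,\ \tau^{1/3}\rho^{4/3}\}.$$
Summing over the even indices with $\rho>\varepsilon$ proves (i).

(ii) If $\Lambda_k=\{x_k\}$, the step has length $O(\tau)$. Otherwise, (9) places $x_{k+1}$ within $O(\tau^{1/3})$ of an earlier iterate. The claim follows by induction.

Under Assumption 4, the steps of Algorithm 2 are $O(\tau^{1/3})$ by (9), so its iterates stay in $\Omega$. Since $\|G\|$ is bounded away from zero on $\Omega\cap\{f\ge c\}$, part (i) gives $k_\tau(c)\lesssim\tau^{-1/3}$. Part (ii) gives the reverse bound. ∎

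### B.7 Proof of Proposition 11

On $\Omega$, we have $p=\langle u,\nabla^2f(x)u\rangle-\langle\nabla f(x),x\rangle>0$. A critical point in $\Omega$ satisfies the KKT conditions on the ball with a positive multiplier. It is therefore the unique minimizer over the ball, and Assumption 4 holds.

Fix $c>f(x^*)$. We show by induction that, for small $\tau$, the iterates for the ball form a run of Algorithm 1 on the sphere up to index $k_\tau(c)$. Assume this up to $k<k_\tau(c)$, and let $(z,y)$ solve the next subproblem for the ball. It suffices to exclude $\|z\|<1$.

Suppose $\|z\|<1$. Then $z=y-\tau\nabla f(y)$. By (3), $y$ is bounded, so $\|y\|\le1+O(\tau)$. Write $y=x_k+be_k$, with $b=0$ if $k=0$, and note that $\langle x_k,e_k\rangle>0$.

If $b\ge0$, then $\|y\|^2\ge1+b^2$, so $b=O(\sqrt\tau)$. Hence $\langle\nabla f(y),y\rangle<0$, and $\|z\|>\|y\|\ge1$. This is a contradiction.

If $b<0$, then convexity, the sign condition and (14) give
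$$\langle\nabla f(y),e_k\rangle\le\langle\nabla f(x_k),e_k\rangle\le\langle G_k,e_k\rangle\le-c_2\sqrt\tau$$
for some $c_2>0$. But optimality in $y$ gives $\langle\nabla f(y),e_k\rangle=\tau\langle\nabla^2f(y)\nabla f(y),e_k\rangle=O(\tau)$. This is again a contradiction. ∎

## References

[1] F. Alimisis, A. Orvieto, G. Bécigneul, and A. Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. *AISTATS*, 2020.

[2] H. Attouch, R. I. Boţ, and E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. *J. Eur. Math. Soc.*, 25, 2023.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[4] S. Becker and J. Fadili. A quasi-Newton proximal splitting method. *NIPS*, 2012.

[5] K. Chen, Y. Jiang, and K. Vuik. The dynamical anatomy of Anderson acceleration: From adaptive momentum to variable-mass ODEs. arXiv:2512.21269.

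[6] J. W. Daniel. The conjugate gradient method for linear and nonlinear operator equations. *SIAM J. Numer. Anal.*, 4, 1967.

[7] C. Garner, G. Lerman, and T. Zhang. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490.

[8] T. S. Ingebrigtsen, S. Toxvaerd, O. J. Heilmann, T. B. Schrøder, and J. C. Dyre. NVU dynamics. I. Geodesic motion on the constant-potential-energy hypersurface. *J. Chem. Phys.*, 135, 2011.

[9] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

[10] A. Karoni, B. Leimkuhler, and G. Stoltz. Friction-adaptive descent: A family of dynamics-based optimization methods. arXiv:2306.06738.

[11] N. B. Kovachki and A. M. Stuart. Continuous time analysis of momentum methods. arXiv:1906.04285.

[12] M. Lapucci and D. Scuppa. Fully convergent projection-based methods with momentum under nonconvex geometric constraints. arXiv:2607.22510.

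[13] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073.

[14] D. G. Luenberger. The gradient projection method along geodesics. *Management Sci.*, 18, 1972.

[15] P. Ochs and T. Pock. Adaptive FISTA for non-convex optimization. arXiv:1711.04343.

[16] L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. arXiv:1604.08096.

[17] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17, 2016.
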